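# Self-Consistent Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The least-mean-squares (LMS) rule is stable whenever its updates do not overshoot their targets. TD(λ) lacks this property: its step-size must shrink as its traces get longer. True online TD(λ) is built from LMS updates and is regarded as the remedy. We show that it is not one in the worst case. With a single feature and on-policy data, it can diverge at step-sizes of order $1-\gamma\lambda$, because its λ-returns bootstrap from outdated weights.

We then introduce a forward view whose λ-returns bootstrap from the weights that they train, and derive an exact online implementation with linear cost. For features of norm at most 1, the new method is stable for every step-size $\alpha<1+\lambda$, on every data stream and for every discount factor, without projection. This threshold is exact. We prove loss bounds for arbitrary streams, moment bounds that cover ε-greedy control, and a finite-time bound on the distance to the TD(λ) fixed point, each over the whole range of step-sizes. Finally, we give a task with horizon $H$ that the new method solves in $O(\log H)$ sweeps, while TD(λ) and true online TD(λ) need $\Omega(H)$ sweeps at their best parameters.

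## 1. Introduction

Eligibility traces let a temporal-difference (TD) method assign credit over many time steps at a cost linear in the number of features (Sutton, 1988). They also make the step-size hard to set. If a feature stays active, the trace of TD(λ) grows to about $1/(1-\gamma\lambda)$ times that feature, and a step-size that is harmless in supervised learning causes divergence.

True online TD(λ) (van Seijen and Sutton, 2014; van Seijen et al., 2016) is much less sensitive in experiments. Its authors explain this by its forward view, in which the weights at every time step result from a sequence of ordinary LMS updates. Later methods build on this idea by bounding the size of each LMS update (Javed et al., 2024). The explanation is supported by a one-state example, and it leaves a basic question open. Can a linear-time TD method with long traces be guaranteed to be as safe as LMS?

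We show that it can, but that the forward view has to change. In true online TD(λ), targets are built from weights of *earlier* update sequences. This feedback can amplify an error exponentially within one episode, even if every LMS update is tiny. We require instead that each update sequence bootstraps from *its own* weights. The definition is circular, since early weights depend on late ones through their targets. Nevertheless it has a unique solution, which a modified dutch trace tracks exactly.

The resulting method, *self-consistent TD(λ)*, is stable whenever
$$\alpha\,\sup_t\|\phi_t\|^2<1+\lambda .$$
The condition does not involve the discount factor, the episode length, a mixing time or the conditioning of the features.

Section 2 gives the background. Section 3 presents the divergence result and the new forward view, and Section 4 presents the algorithm. Section 5 contains the main guarantees. Related work is discussed in Section 6, and Section 7 concludes. The longer proofs are in the appendices.

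## 2. Background

### 2.1 Data Streams and Returns

A *stream* consists of feature vectors $\phi_t\in\mathbb R^n$, rewards $R_{t+1}$ and discounts $\gamma_{t+1}$, for $t\ge0$. We assume
$$\|\phi_t\|\le1,\qquad |R_t|\le R_{\max},\qquad 0\le\gamma_t\le\gamma,\qquad 0<\gamma<1 .$$
Features of norm at most $X$ are covered by rescaling, which replaces $\alpha$ by $\alpha X^2$. The end of an episode is encoded by $\gamma_t=0$, and $\phi_t$ then belongs to the first state of the next episode. No statistical assumption is made unless stated.

The *return* is the bounded solution of $G_t=R_{t+1}+\gamma_{t+1}G_{t+1}$. A learner predicts it by $V_t=\theta_t^\top\phi_t$, where $\theta_t$ depends only on data up to time $t$. For a step-size $\alpha>0$ and $\lambda\in[0,1]$, we write
$$H:=\frac1{1-\gamma},\qquad \kappa:=\frac{\gamma(1-\lambda)}{1-\gamma\lambda},\qquad s:=1+\lambda-\alpha .$$

### 2.2 TD(λ) and True Online TD(λ)

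Let $\delta_t=R_{t+1}+\gamma_{t+1}\theta_t^\top\phi_{t+1}-\theta_t^\top\phi_t$. All traces start at zero and include the step-size. *Accumulate TD(λ)* uses $e^{acc}_t=\gamma_t\lambda e^{acc}_{t-1}+\alpha\phi_t$ and $\theta_{t+1}=\theta_t+\delta_te^{acc}_t$.

A forward view is a sequence of LMS updates towards targets $g_k$:
$$w_0=\theta_0,\qquad w_{k+1}=w_k+\alpha d_k\phi_k,\qquad v_k:=w_k^\top\phi_k,\qquad d_k:=g_k-v_k. \tag{1}$$
Expanding the square shows that, for every vector $\theta_*$,
$$\|w_{k+1}-\theta_*\|^2-\|w_k-\theta_*\|^2\le\alpha\big(2d_k(v_k-\theta_*^\top\phi_k)+\alpha d_k^2\big). \tag{2}$$

At each time $t$, the *online λ-return algorithm* of van Seijen et al. (2016) runs (1) with the targets
$$g_{t-1}=R_t+\gamma_t\theta_{t-1}^\top\phi_t,\qquad g_{k-1}=R_k+\gamma_k\big((1-\lambda)\theta_{k-1}^\top\phi_k+\lambda g_k\big)\quad(k<t), \tag{3}$$
and sets $\theta_t=w_t$. They prove that *true online TD(λ)* computes the same weights:
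$$\begin{aligned}e^{du}_t&=\gamma_t\lambda(I-\alpha\phi_t\phi_t^\top)e^{du}_{t-1}+\alpha\phi_t,\\ \theta_{t+1}&=\theta_t+\delta_te^{du}_t+\big((\theta_t-\theta_{t-1})^\top\phi_t\big)(e^{du}_t-\alpha\phi_t).\end{aligned} \tag{4}$$
The vector $e^{du}_t$ is the *dutch trace*.

## 3. The Self-Consistent Forward View

### 3.1 Divergence of the Online λ-Return Algorithm

Consider one episode with a single feature, zero rewards and discount $\gamma$. Set the feature to 0 at termination, and let $f_t=1-\alpha\phi_t^2$. By induction on $k$, equations (1) and (3) give $w_{k+1}=p_k+e^{du}_kg_k$, where $p_k$ does not depend on the horizon. Explicitly, $p_0=f_0\theta_0$ and
$$p_t=f_t\big(p_{t-1}+\gamma(1-\lambda)e^{du}_{t-1}\phi_t\theta_{t-1}\big),\qquad \theta_{t+1}=p_t+\gamma e^{du}_t\phi_{t+1}\theta_t. \tag{5}$$

A long run of small features builds a large dutch trace. If larger features follow, the factor $\gamma e^{du}_t\phi_{t+1}$ exceeds 1 for many consecutive steps.

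For example, take 500 states with feature $0.2$, followed by 10 states with feature 1. Let $\alpha=0.25$, $\lambda=0.99$ and $\theta_0=1$, with $\gamma$ very close to 1. Iterating (5) shows that the weight climbs to about 73 and ends the episode at about 1.53. The correct weight is 0, so repeating the episode causes divergence. The next theorem, proved in Appendix A, shows that the effect is general.

**Theorem 1.** *Let $\lambda\le\gamma$, $1-\gamma\lambda\le10^{-5}$ and $\alpha\ge1025(1-\gamma\lambda)$. There is a deterministic episodic task with zero rewards and one feature $\phi_t\in[0,1]$, satisfying $\alpha\phi_t^2\le2050(1-\gamma\lambda)$, on which every episode multiplies the weight of true online TD(λ) by at least 2.*

The constants are not optimized. The theorem shows that no fixed bound on $\alpha\|\phi_t\|^2$, however small, makes true online TD(λ) stable.

### 3.2 Self-Consistent Update Sequences

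Inequality (2) controls the values $v_k$ of the current update sequence. The targets (3) contain other values, $\theta_{k-1}^\top\phi_k$, which it does not control. We remove this mismatch.

A *self-consistent sequence* with horizon $t$ and *guess* $z$ is a solution of (1), for $0\le k\le t$, whose targets satisfy
$$g_{k-1}=R_k+\gamma_k\big((1-\lambda)v_k+\lambda g_k\big)\quad(1\le k\le t),\qquad g_t=z. \tag{6}$$
The guess stands in for the λ-return of the current state, which is not yet known. Truncating a self-consistent sequence at $k<t$ gives one with horizon $k$ and guess $g_k$.

The following lemma is the source of the threshold $1+\lambda$.

**Lemma 1.** *Let real numbers $v_k,g_k$ satisfy (6) with zero rewards. Let $d_k=g_k-v_k$ and $Q=\sum_{k\le t}\big(2d_kv_k+(1+\lambda)d_k^2\big)$. Then $(1-\lambda)Q\le g_t^2$. If $Q\ge0$, then also $\sum_{k\le t}g_k^2\le g_t^2/(1-\gamma^2)$.*

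*Proof.* Let $y_k=v_k+\lambda d_k$. Then
$$g_k^2-y_k^2=(1-\lambda)\big(2d_kv_k+(1+\lambda)d_k^2\big), \tag{7}$$
so $(1-\lambda)Q=\sum g_k^2-\sum y_k^2$. Since $g_{k-1}=\gamma_ky_k$, we have $\sum g_k^2\le g_t^2+\gamma^2\sum y_k^2$. The first claim follows. If $Q\ge0$, then $\sum y_k^2\le\sum g_k^2$, which gives the second. ∎

For $\theta_*=0$ and $\alpha\le1+\lambda$, the right-hand sides of (2) sum to at most $\alpha Q$. Thus the lemma bounds the growth of the weights, including all effects of bootstrapping.

### 3.3 Choosing the Guess

Theorem 2 below shows that for $\alpha<1+\lambda$ the sequence exists, is unique, and is affine in $z$. At horizon $t$, define
$$e_t:=\frac{\partial w_{t+1}}{\partial z},\qquad c^t_k:=\frac{\partial g_k}{\partial z},\qquad j_t:=\sum_{k\le t}c^t_k\,\frac{\partial d_k}{\partial z}.$$
We call $c_k^t$ the *credit* of step $k$.

The guess made at time $t$ does not appear in (6) at later horizons, so a poor guess cannot feed back. It does affect the current prediction. The obvious choice $z=v_t$ can fail, because $\partial v_t/\partial z$ can equal 1. We instead let $z_t$ be the solution of
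$$d_t+\omega_t\sum_{k<t}c^t_kd_k=0,\qquad \omega_t:=\frac{(e_{t-1}^\top\phi_t)^2}{j_{t-1}},\qquad\omega_0:=0. \tag{8}$$
The second term lowers the guess when recent updates have been pushing the values up. With $u_t=\partial v_t/\partial z$, the left side of (8) has slope $1-u_t+u_t^2\ge3/4$ in $z$ (Appendix B).

The *self-consistent forward view* sets $\theta_t:=w_t$, taken from the sequence with horizon $t$ and guess $z_t$.

## 4. Self-Consistent TD(λ)

### 4.1 The Algorithm

Taken literally, the forward view solves a growing linear system at every time step. Algorithm 1 obtains the same result with one weight vector, one trace and three stored scalars.

**Algorithm 1: self-consistent TD(λ)**

```
INPUT: α, λ, θ₀
obtain initial φ
θ ← θ₀;  z ← θᵀφ;  e ← αφ;  m ← 0;  j ← 1
Loop (t = 1, 2, ...):
    obtain reward R, discount γ′ and next feature vector φ
    b ← eᵀφ;  N ← 1 − γ′(1−λ)b;  ρ ← γ′λ/N;  u ← ρb
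    δ ← R + γ′θᵀφ − z
    Δ ← (δ/N − u²m/j) / (1 − u + u²)
    θ ← θ + Δe;  V ← θᵀφ               (output θ_t and V_t)
    m ← ρ(m + jΔ);  d ← −b²m/j
    θ ← θ + αdφ;  z ← V + d;  m ← m + d
    j ← ρ²j + 1 − u
    e ← ρe + α(1 − u)φ
```

**Theorem 2.** *Let $0<\alpha<1+\lambda$. For every stream, horizon and guess, there is exactly one self-consistent sequence, and (8) has exactly one solution. Algorithm 1 never divides by zero. It outputs the weights of the self-consistent forward view at every time step, using $O(n)$ memory and $O(n)$ operations per step.*

The proof is in Appendix B. The trace update can be written as
$$e_t=\rho_t(I-\alpha\phi_t\phi_t^\top)e_{t-1}+\alpha\phi_t,\qquad \rho_t=\frac{\gamma_t\lambda}{N_t},\qquad N_t=1-\gamma_t(1-\lambda)e_{t-1}^\top\phi_t. \tag{9}$$
This is a dutch trace whose decay rate accounts for the effect of a target on its own bootstrap value.

### 4.2 When Does It Agree with Earlier Methods?

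**Proposition 1.** *Self-consistent TD(λ) has the following properties.*

1. *If $e_{t-1}^\top\phi_t=0$ for all $t$, it equals accumulate TD(λ).*
2. *For fixed $t$ and $\alpha\to0$, its weights differ from those of accumulate TD(λ) by $O(\alpha^2)$.*
3. *For $\lambda=1$, its weights at the ends of episodes equal those of true online TD(1).*
4. *For $\lambda=0$, it solves $\theta_{t+1}=\theta_t+\alpha(R_{t+1}+\gamma_{t+1}V_{t+1}-V_t)\phi_t$, which is the rule TD\*(0) of Schapire and Warmuth (1996).*

*Proof.* If $b=0$, then $\rho=\gamma'\lambda$, $u=d=0$ and $\Delta=\delta$. This gives the first claim. For the second, induction on $t$ gives $b,u=O(\alpha)$, $j\ge1-O(\alpha)$ and $m=O(1)$. Hence $d=O(\alpha^2)$, $\Delta=\delta+O(\alpha)$ and $e=e^{acc}+O(\alpha^2)$. For $\lambda=1$, the targets of a completed episode are the returns, in both (3) and (6). For $\lambda=0$, the targets in (6) are $R_k+\gamma_kv_k$. ∎

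### 4.3 Self-Consistent Sarsa(λ)

For control, let $\phi_t$ be the feature vector of the state–action pair at time $t$, and select each action using the latest available weights. Algorithm 1 is otherwise unchanged. Theorems 2 and 3 hold for every stream, so they apply however the actions are selected.

## 5. Stability and Learning Speed

### 5.1 Arbitrary Streams

For any comparison vector $\theta_*$, define
$$L_T:=\sum_{t=0}^T(\theta_*^\top\phi_t-G_t)^2,\qquad D_T:=\frac{\|\theta_0-\theta_*\|}{\sqrt{\alpha s}}+\frac{2\sqrt{L_T}}{s}.$$
The following theorem is our main result. Its proof is in Appendix C.

**Theorem 3.** *Let $0<\alpha<1+\lambda$. For every stream, every $\theta_*$ and every $T$, self-consistent TD(λ) satisfies the following bounds.*

*(a) The online predictions satisfy*
$$\sum_{t=0}^T(V_t-G_t)^2\le\Big(\frac{1-\gamma\lambda+4\alpha}{1-\gamma}\Big)^2D_T^2 .$$

*(b) If $\alpha<1$, they also satisfy*
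$$\sum_{t=0}^T(V_t-G_t)^2\le\frac{(1+8\alpha H)^2}{1-\kappa^2}\Big(\frac{\|\theta_0-\theta_*\|^2}{\alpha}+\frac{L_T}{1-\alpha}\Big).$$

*(c) The weights satisfy $\|\theta_T-\theta_*\|\le(\sqrt{\alpha s}+8\alpha H^{3/2})D_T$.*

*(d) If an episode ends at time $T$, then*
$$\|\theta_T-\theta_*\|^2\le\|\theta_0-\theta_*\|^2+\frac{\alpha}{s}L_{T-1}.$$

Taking $\theta_*=0$ shows that the average squared prediction error is bounded on every stream, and that $\|\theta_T\|=O(\sqrt T)$. If some $\theta_*$ predicts the returns exactly, more is true. The weights are bounded, the total squared error is finite, and no episode moves the weights further from $\theta_*$. True online TD(λ) violates all three statements on the task of Theorem 1.

As $\alpha\to0$, the factor multiplying $L_T$ in (b) tends to $1/(1-\kappa^2)$. This is the factor in the classical bound for the TD(λ) fixed point of a Markov chain (Tsitsiklis and Van Roy, 1997; see Bertsekas, 2012, for this form). Here it holds for individual sequences.

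The threshold cannot be raised, whatever rule selects the guess.

**Proposition 2.** *For every $\lambda\in[0,1]$ and $\alpha>1+\lambda$, there are a discount $\gamma<1$ and a task with zero rewards on which the end-of-episode weights of the self-consistent forward view diverge.*

*Proof.* Take episodes of two steps, both with feature 1. Then $g_1=0$ and $g_0=\gamma(1-\lambda)w_1$, so
$$w_2=\frac{(1-\alpha)^2}{1-\alpha\gamma(1-\lambda)}\,w_0 .$$
The condition $\alpha>1+\lambda$ is equivalent to $(1-\alpha)^2>1-\alpha(1-\lambda)$. The denominator equals 1 at $\gamma=0$. By continuity, some $\gamma\in(0,1)$ makes it positive and smaller than the numerator. ∎

### 5.2 Random Streams

Let the stream be random, and let $\mathcal F_t$ be the history up to time $t$. Call the stream *exciting* if there are $\ell\in\mathbb N$ and $\mu,q>0$ such that, for all $t$,
$$\Pr\Big(\sum_{k=t+1}^{t+\ell}\phi_k\phi_k^\top\succeq\mu I\ \Big|\ \mathcal F_t\Big)\ge q .$$
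This holds for ε-greedy Sarsa(λ), with fixed $\varepsilon>0$, in any finite communicating Markov decision process whose state–action features span $\mathbb R^n$. Indeed, exploratory actions alone visit every pair within a fixed time, with probability bounded away from zero.

**Theorem 4.** *Run self-consistent TD(λ) with $0<\alpha\le\bar\alpha<1+\lambda$.*

*(a) If the stream is exciting, then for every $r\ge1$ there are $C,c>0$, independent of $t$ and $\theta_0$, such that*
$$\big(\mathbb E\|\theta_t\|^r\big)^{1/r}\le C\big(e^{-ct}\|\theta_0\|+R_{\max}\big).$$

*(b) Suppose the stream comes from a finite, irreducible, aperiodic Markov reward process, with $\gamma_t=\gamma$ and features that span $\mathbb R^n$. Let $\theta_\lambda$ be the TD(λ) fixed point. There are $C,c>0$, independent of $\alpha$, $t$ and $\theta_0$, such that*
$$\mathbb E\|\theta_t-\theta_\lambda\|^2\le Ce^{-c\alpha t}(1+\|\theta_0\|^2)+C\alpha .$$

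The proof is in Appendix D. The constants depend on the environment, but the admissible step-sizes do not.

### 5.3 Comparison at Optimal Parameters

Stability alone could be achieved by secretly taking small steps. To rule this out, we compare the methods as van Seijen et al. (2016) do, allowing each competitor its best $\alpha$ and $\lambda$.

A *flat episode* $(M,\sigma)$ has $M$ states with feature value $\sigma$. A *step episode* $(M,\sigma)$ has $1024M$ states with feature value $\sigma/32$, followed by $M$ states with feature value $\sigma$.

Let $H$ be a power of two. A *sweep* contains one flat episode and one step episode for every pair with
$$M\in\{1,2,4,\dots,H\},\qquad\sigma^2\in\{1,\tfrac12,\tfrac14,\dots\},\qquad M\sigma^2\ge\tfrac18 .$$
Each of these episodes uses its own coordinate, so $n=O(\log^2H)$. The task repeats the sweep forever, with zero rewards, discount $\gamma=1-1/H$ and $\theta_0=(1,\dots,1)$. The *error* of sweep $k=0,1,\dots$ is the largest value of $\|\theta_t\|_\infty$ during that sweep.

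**Theorem 5.** *There is an absolute constant $c>0$ such that the following holds for all large $H$.*

*(a) For every $\alpha>0$ and $\lambda\in[0,1]$, accumulate TD(λ) and true online TD(λ) have error at least $1/2$ in every sweep $k\le cH$.*

*(b) Self-consistent TD(λ), with $\alpha=1$ and any $\lambda\in[\gamma,1]$, has error at most $13H^{3/2}(0.99)^k$ in sweep $k$.*

The proof is in Appendix E. For $\lambda\le\gamma$, the proof of (a) uses only the weights between episodes. For true online TD(λ) with $\lambda>\gamma$, it also uses the weights within episodes. By Proposition 1, this is unavoidable at $\lambda=1$.

### 5.4 Discussion

These results concern linear, on-policy learning with a constant scalar step-size. We do not claim that the polynomial factors in $H$ are optimal. Noisy tasks may still call for a small step-size, but then the purpose is accuracy, since stability is already guaranteed. Theorems 1 and 5 are worst-case statements. They do not contradict the experiments of van Seijen et al. (2016), and we have not evaluated the new method empirically.

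## 6. Related Work

### 6.1 True Online Methods

The dutch trace, and the idea of redoing all updates at every horizon, are due to van Seijen and Sutton (2014) and van Seijen et al. (2016). Van Hasselt and Sutton (2015) write the weights as an affine function of an unknown target, a device that we use throughout. In these forward views, a bootstrap value is fixed once it has been computed. In ours, all bootstrap values are revised at every step.

SwiftTD and Swift-Sarsa (Javed et al., 2024; Javed and Sutton, 2025) combine true online learning with a bound on the effective step-size and with step-size adaptation. Theorem 1 shows that the bound alone does not guarantee stability. We do not analyze the adaptation.

### 6.2 Worst-Case Analysis

The closest predecessor of Theorem 3 is the work of Schapire and Warmuth (1996), who introduced loss bounds for TD learning on arbitrary sequences. Their method TD\*(λ) already bootstraps from the updated weights, and it coincides with ours at $\lambda=0$. For $\lambda>0$ it uses an accumulating trace, and their step-sizes depend on a bound on that trace.

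Stability at a horizon-independent step-size was thus available at two endpoints: TD\*(0), and Monte Carlo LMS at the ends of episodes. Theorem 3 covers every $\lambda$ and every time step. To our knowledge, it is the first such guarantee for a linear-time TD method with traces.

Inequality (2) is the standard tool of Cesa-Bianchi et al. (1996) and Hassibi et al. (1996). Forster and Warmuth (2003) obtain logarithmic relative loss bounds with a second-order TD method, which maintains a matrix.

### 6.3 Step-Size Conditions and Implicit Updates

Finite-time analyses of TD learning typically use a projection (Bhandari et al., 2018) or small step-sizes. The step-sizes depend on the mixing time and the features (Srikant and Ying, 2019), on the discount (Samsonov et al., 2024), or on time (Lee and Orabona, 2026).

Dabney and Barto (2012) and implicit TD(λ) (Tamar et al., 2014; Kim et al., 2025) reduce the effective step-size according to the trace. The finite-time bounds of Kim et al. use a projection. For linear Sarsa, Gordon (2001) proves convergence to a region when the policy is fixed within episodes, and Zhang et al. (2023) analyze a projected version.

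The elimination in Appendix B is an instance of the classical sweep method for two-point boundary-value problems. Appendix D uses persistent excitation, as in adaptive filtering, and a perturbed Lyapunov function (Kushner and Yin, 2003).

## 7. Conclusions

A forward view made of LMS updates need not be stable, because outdated bootstrap values can amplify errors. It becomes stable when each update sequence bootstraps from its own values. This forward view has an exact online implementation with the complexity of TD(λ), and its stability threshold is $1+\lambda$, whatever the horizon. On some tasks, the larger step-sizes give a speed-up that no choice of $\alpha$ and $\lambda$ gives to TD(λ) or true online TD(λ). Off-policy learning and adaptive step-sizes remain open.

## Appendix A. Proof of Theorem 1

**Lemma 2.** *Suppose $\alpha\sigma^2M\in[\frac14,\frac12]$ and $2050M(1-\gamma\lambda)\le1$. Run true online TD(λ) from $\theta_0=1$ on the step episode $(M,\sigma)$ of Section 5.3, which has length $T=1025M$. Then*
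$$\theta_{T-1}\ge2^{M-2},\qquad\theta_T\ge\max\{\tfrac14,\ (1-\lambda)2^{M-3}\}.$$

*Proof.* Since $\alpha\phi_t^2\le\frac12$, every term in (5) is non-negative. Let $y=\sum_t\alpha\phi_t^2=2\alpha\sigma^2M\in[\frac12,1]$. The inequality $1-x\ge4^{-x}$ on $[0,\frac12]$ gives $\prod_tf_t\ge4^{-y}\ge\frac14$. Hence every $p_t$ and every $\theta_t$ is at least $\frac14$. Also, $(\gamma\lambda)^T\ge1-T(1-\gamma\lambda)\ge\frac12$.

For $1024M-1\le t<T$, keep only the contributions of the first $1024M$ states to the trace. This gives
$$\gamma\sigma e^{du}_t\ge\sigma\cdot1024M\cdot\frac{\alpha\sigma}{32}\cdot4^{-y}\cdot\frac12=8y4^{-y}\ge2 .$$
The last inequality holds because $y4^{-y}$ is log-concave and equals $\frac14$ at $y=\frac12$ and at $y=1$.

By (5), $\theta_{t+1}\ge2\theta_t$ for the $M$ indices $t=1024M-1,\dots,T-2$. Hence $\theta_{T-2}\ge2^{M-3}$ and $\theta_{T-1}\ge2^{M-2}$. Finally,
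$$\theta_T=p_{T-1}\ge f_{T-1}(1-\lambda)\,\gamma\sigma e^{du}_{T-2}\,\theta_{T-2}\ge(1-\lambda)2^{M-3}.\qquad∎$$

To prove the theorem, let $H_\lambda=1/(1-\gamma\lambda)$. Let $M$ be the largest power of two with $2050M\le H_\lambda$. Then $M\ge32$ and $M>H_\lambda/4100$, so $\alpha M\ge\frac14$. Choose $\sigma^2\in\{1,\frac12,\frac14,\dots\}$ with $\alpha\sigma^2M\in[\frac14,\frac12]$. Then $\alpha\sigma^2\le2050/H_\lambda$.

Since $\lambda\le\gamma$, we have $1-\lambda\ge(1-\gamma\lambda)/2>1/(8200M)$. By Lemma 2 and linearity, each step episode $(M,\sigma)$ multiplies the weight by at least $2^M/(65600M)\ge2$. ∎

## Appendix B. Proof of Theorem 2

Call a self-consistent sequence *null* if $\theta_0=0$ and all rewards are zero. For a null sequence, summing (2) with $\theta_*=0$ gives
$$0\le\|w_{t+1}\|^2/\alpha\le\sum_{k\le t}(2d_kv_k+\alpha d_k^2)\le Q. \tag{10}$$

**Existence and uniqueness.** We use induction on the horizon. Horizon 0 is immediate, with $e_0=\alpha\phi_0$ and $j_0=1$.

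Suppose the claim holds at horizon $t-1$. The equations are linear, so the solution is affine in the guess. Write $w_t=a_{t-1}+g_{t-1}e_{t-1}$. The derivative of the solution with respect to the guess is the null sequence with guess 1. By (10) and Lemma 1, $(1-\lambda)\|e_{t-1}\|^2\le\alpha$. Therefore
$$N_t\ge1-\gamma\sqrt{\alpha(1-\lambda)}\ge1-\gamma>0. \tag{11}$$

Extending the horizon to $t$ adds one constraint, namely (6) for $k=t$. Substituting $v_t=(a_{t-1}+g_{t-1}e_{t-1})^\top\phi_t$ shows that it has the unique solution
$$g_{t-1}=x_{t-1}+\rho_tg_t,\qquad x_{t-1}:=\frac{R_t+\gamma_t(1-\lambda)a_{t-1}^\top\phi_t}{N_t}. \tag{12}$$
This completes the induction. One more LMS update gives $w_{t+1}=a_t+g_te_t$, with $e_t$ as in (9) and
$$a_t=(I-\alpha\phi_t\phi_t^\top)(a_{t-1}+x_{t-1}e_{t-1}). \tag{13}$$

**The guess.** From (12) we obtain
$$c^t_k=\rho_{k+1}\cdots\rho_t\ge0,\qquad u_t=\rho_te_{t-1}^\top\phi_t,\qquad j_t=\rho_t^2j_{t-1}+1-u_t .$$
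For the null sequence with guess 1, we have $j_t=\sum_kg_kd_k$. Thus (10) gives
$$\|e_t\|^2/\alpha\le2j_t-(2-\alpha)\sum_kd_k^2 .$$
The $d_k$ cannot all vanish, since then all weights and targets would vanish. As $\alpha<2$, it follows that $j_t>0$ and $\|e_t\|^2\le2\alpha j_t$. Hence
$$0\le\omega_t\le2\alpha. \tag{14}$$
The left side of (8) has slope $1-u_t+\omega_t\rho_t^2j_{t-1}=1-u_t+u_t^2\ge\frac34$, so (8) has a unique solution.

**The update equations.** We claim that after iteration $t$,
$$(\theta,z,e,m,j)=\Big(w_{t+1},\ z_t,\ e_t,\ \sum_{k\le t}c_k^td_k,\ j_t\Big),$$
evaluated on the sequence with horizon $t$ and guess $z_t$. The initialization establishes this for $t=0$.

Assume the claim for $t-1$, and let $\theta,z,e,m,j$ be the stored values. Truncated at $t-1$, the new sequence has guess $z+\Delta$ for some $\Delta$. With $b=e^\top\phi_t$, affinity and (8) give
$$w_t=\theta+\Delta e,\qquad\sum_{k<t}c_k^td_k=\rho_t(m+j\Delta),\qquad d_t=-\frac{b^2}{j}\rho_t(m+j\Delta).$$
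Equation (6) for $k=t$ reads $z+\Delta=R_t+\gamma_t(\theta^\top\phi_t+b\Delta+\lambda d_t)$. Using $\gamma_t\lambda=\rho_tN_t$ and $1-\gamma_tb=N_t(1-u_t)$, this becomes
$$N_t(1-u_t+u_t^2)\Delta=R_t+\gamma_t\theta^\top\phi_t-z-N_tu_t^2m/j .$$
This is the value of $\Delta$ in Algorithm 1. Its remaining assignments are the formulas above, so the claim holds for $t$. ∎

The later proofs need the following bound. Individual factors $\rho_t$ may exceed 1, but their products still decay.

**Lemma 3.** *For all real $\xi_0,\dots,\xi_t$,*
$$\Big(\sum_{k\le t}c_k^t\xi_k\Big)^2\le H\sum_{k\le t}\gamma^{t-k}\xi_k^2 .$$
*Moreover, $\|e_t\|$, $\|\rho_te_{t-1}\|$ and $|u_t|$ are at most $\alpha H$.*

*Proof.* Let $K_t=\sum_k(c_k^t)^2=1+\rho_t^2K_{t-1}$. By (10) and Lemma 1, $K_t\le1/(1-\gamma^2)$. Hence $r_t:=\sqrt{1-1/K_t}\le\gamma$. The numbers $Z_t=K_t^{-1/2}\sum_kc_k^t\xi_k$ satisfy $Z_t=\sqrt{1-r_t^2}\,\xi_t+r_tZ_{t-1}$, with $Z_{-1}=0$. Cauchy–Schwarz with weights $1-r_t$ and $r_t$ gives
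$$Z_t^2\le(1+r_t)\xi_t^2+r_tZ_{t-1}^2\le(1+\gamma)\xi_t^2+\gamma Z_{t-1}^2 .$$
Unrolling this and multiplying by $K_t$ proves the first claim.

Taking $\xi_k=1$ gives $\sum_kc_k^t\le H$. Since $\|I-\alpha\phi_k\phi_k^\top\|\le1$, the null sequence with guess 1 satisfies $\|w_{k+1}\|\le\|w_k\|+\alpha c_k^t$. In that sequence, $w_{t+1}=e_t$, $w_t=\rho_te_{t-1}$ and $v_t=u_t$. ∎

## Appendix C. Proof of Theorem 3

Bars denote the self-consistent sequence with horizon $T$ and guess $G_T$. This sequence is used only in the analysis. Norms of scalar sequences are Euclidean norms over $0,\dots,T$. Let $B=\|\theta_0-\theta_*\|^2/\alpha$.

**The reference sequence.** The differences $\tilde v=\bar v-G$ and $\tilde g=\bar g-G$ satisfy (6) with zero rewards and $\tilde g_T=0$. Also, $\bar d=\tilde g-\tilde v$. The triangle inequality gives $\|\tilde g\|\le\gamma(1-\lambda)\|\tilde v\|+\gamma\lambda\|\tilde g\|$. Hence
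$$\|\tilde g\|\le\kappa\|\tilde v\|,\qquad(1-\kappa)\|\tilde v\|\le\|\bar d\|\le(1+\kappa)\|\tilde v\|. \tag{15}$$
Summing (2) and applying Cauchy–Schwarz gives
$$\|\bar w_{T+1}-\theta_*\|^2/\alpha\le B+\sum_k(2\bar d_k\tilde v_k+\alpha\bar d_k^2)+2\|\bar d\|\sqrt{L_T}. \tag{16}$$

We have $\sum_k(2\bar d_k\tilde v_k+(1+\lambda)\bar d_k^2)\le0$. For $\lambda<1$ this is Lemma 1. For $\lambda=1$ the sum vanishes, because $\tilde g=0$. Therefore
$$\|\bar w_{T+1}-\theta_*\|^2/\alpha+s\|\bar d\|^2\le B+2\|\bar d\|\sqrt{L_T}.$$
Solving for $\|\bar d\|$, and separately maximizing over it, yields
$$\|\bar d\|\le D_T,\qquad\|\bar w_{T+1}-\theta_*\|^2\le\alpha B+\alpha L_T/s\le\alpha sD_T^2. \tag{17}$$

If $\alpha<1$, substitute $2\bar d_k\tilde v_k+\bar d_k^2=\tilde g_k^2-\tilde v_k^2$ in (16) and use (15):
$$(1-\kappa^2)\|\tilde v\|^2\le B-(1-\alpha)\|\bar d\|^2+2\|\bar d\|\sqrt{L_T}\le B+\frac{L_T}{1-\alpha}. \tag{18}$$

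**The online predictions.** For $t\le T$, the reference sequence truncated at $t$ has guess $\bar g_t$. The left side of (8) is affine in the guess and vanishes at $z_t$. Hence
$$z_t-\bar g_t=-\frac{\bar d_t+\omega_t\sum_{k<t}c_k^t\bar d_k}{1-u_t+u_t^2},\qquad\theta_t-\bar w_t=\rho_te_{t-1}(z_t-\bar g_t), \tag{19}$$
and $V_t-\bar v_t=u_t(z_t-\bar g_t)$. At $t=0$ we take $u_0=0$ and $e_{-1}=0$.

By (14) and Lemma 3, the sequence of numerators in (19) has norm at most $(1+2\alpha H)\|\bar d\|$. Furthermore,
$$\frac{|u_t|}{1-u_t+u_t^2}\le\min\{1,\tfrac43\alpha H\}.$$
Consequently, $\|V-\bar v\|\le(\frac43+2)\alpha H\|\bar d\|$, and
$$\|V-G\|\le\|\tilde v\|+4\alpha H\|\bar d\| .$$
Part (a) follows from (15), (17) and $1/(1-\kappa)=(1-\gamma\lambda)H$. Part (b) follows from (18) and $\|\bar d\|\le2\|\tilde v\|$.

**The online weights.** By (14), (19) and Lemma 3,
$$\|\theta_T-\bar w_T\|\le\alpha H\cdot\tfrac43(1+2\alpha\sqrt H)D_T\le\tfrac{20}3\alpha H^{3/2}D_T .$$
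Also, $\|\bar w_T-\bar w_{T+1}\|\le\alpha D_T$. Together with (17), this proves (c).

If $\gamma_T=0$, every sequence with horizon $T$ has $g_{T-1}=R_T=G_{T-1}$. So $\theta_T$ is the last weight vector of the reference sequence with horizon $T-1$. Applying (17) at that horizon proves (d). ∎

## Appendix D. Proof of Theorem 4

We first reduce the problem to the vectors $a_t$ of (13). Set $a_{-1}=\theta_0$. The constants $C,c>0$ may change from line to line.

**Reduction.** Let $P_i=R_{\max}+\|a_i\|$, and consider the sequence with horizon $t$ and guess 0. By (11) and (12), $g_k=\sum_{i=k}^{t-1}c_k^ix_i$ with $|x_i|\le HP_i$. Lemma 3 gives $c_k^i\le\sqrt H\gamma^{(i-k)/2}$. Since $v_k=(a_{k-1}+g_{k-1}e_{k-1})^\top\phi_k$, we obtain $|d_k|\le C\sum_{i=k-1}^{t-1}P_i$.

Formula (19) holds with this sequence as the reference, and $a_t=w_t+\alpha d_t\phi_t$. Therefore
$$\|\theta_t-a_t\|\le C\alpha\sum_{k\le t}\gamma^{(t-k)/2}|d_k|\le C\alpha\sum_{i=-1}^{t-1}\gamma^{(t-i)/2}P_i, \tag{20}$$
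where $C$ depends only on $\gamma$.

**A time-varying norm.** There are $\beta,\eta>0$ such that, for all real $v,d$, with $g=v+d$ and $y=v+\lambda d$,
$$\beta(g^2-\gamma^2y^2)-2dv-\bar\alpha d^2\ge\eta(v^2+d^2).$$
For $\lambda<1$, take $\beta=1/(1-\lambda)$. By (7), the left side is $\beta(1-\gamma^2)y^2+(1+\lambda-\bar\alpha)d^2$, which is positive definite. For $\lambda=1$, it is $\beta(1-\gamma^2)g^2-2dg+(2-\bar\alpha)d^2$, which is positive definite for large $\beta$.

Let $\Phi_k=\|w_{k+1}\|^2-\alpha\beta g_k^2$. On a step with zero reward, (2) and $g_{k-1}^2\le\gamma^2y_k^2$ give
$$\Phi_k\le\Phi_{k-1}-\alpha\eta(v_k^2+d_k^2). \tag{21}$$
Apply this to the null sequence with guess 1, taking $\Phi_{-1}=0$. Since $v_t+d_t=1$, we get $\alpha\beta-\|e_t\|^2\ge\alpha\eta/2$. Hence
$$|a|_t^2:=\max_z\big(\|a+ze_t\|^2-\alpha\beta z^2\big)=\|a\|^2+\frac{(a^\top e_t)^2}{\alpha\beta-\|e_t\|^2}$$
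defines a norm, and $\|a\|^2\le|a|_t^2\le(2\beta/\eta)\|a\|^2$.

**Part (a).** Write (13) as $a_t=F_ta_{t-1}+R_th_t$. The matrix $F_t$ and the vector $h_t$ depend only on features and discounts, and $\|h_t\|\le\alpha H^2$.

Fix a vector $a$ and an integer $\ell'\ge1$, and let $a'=F_{t+\ell'}\cdots F_{t+1}a$. Take the maximizing $z$ in the definition of $|a'|_{t+\ell'}$. Solving (12) backwards gives a zero-reward solution of (1) and (6) that starts at $w_{t+1}=a+g_te_t$ and ends at $w':=a'+ze_{t+\ell'}$. By (21),
$$|a'|_{t+\ell'}^2\le|a|_t^2-\alpha\eta S,\qquad S:=\sum_{k=t+1}^{t+\ell'}(v_k^2+d_k^2).$$
In particular, these products never increase the norm.

Now let $\ell'=\ell$. For each $k$ in the window, $|w'^\top\phi_k|\le|v_k|+\alpha\sum_i|d_i|$, so $(w'^\top\phi_k)^2\le5\ell S$. On the excitation event, it follows that $\mu|a'|_{t+\ell}^2\le\mu\|w'\|^2\le5\ell^2S$. On that event, therefore,
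$$|a'|_{t+\ell}\le\vartheta|a|_t,\qquad\vartheta:=\big(1+\alpha\eta\mu/(5\ell^2)\big)^{-1/2}<1 .$$

Thus $Y_i=|a_{i\ell}|_{i\ell}$ satisfies $Y_{i+1}\le\chi_iY_i+CR_{\max}$, where $\chi_i\in\{\vartheta,1\}$ and $\mathbb E[\chi_i^r\mid\mathcal F_{i\ell}]\le1-q(1-\vartheta^r)<1$. Minkowski's inequality gives the bound of (a) for $Y_i$. The same bound holds for every $a_t$, since the norm grows by at most $CR_{\max}$ within a window. By (20), it holds for $\theta_t$. For any $\alpha_0>0$, the constants can be chosen uniformly over $\alpha\in[\alpha_0,\bar\alpha]$.

**Part (b).** The stream is exciting, so (a) proves the claim for $\alpha\in[\alpha_0,\bar\alpha]$. It remains to treat $\alpha<\alpha_0$, for a small $\alpha_0$ of our choice. All $O(\cdot)$ terms below are uniform in $t$.

Let $\zeta_t=\gamma\lambda\zeta_{t-1}+\phi_t$, with $\zeta_{-1}=0$. By (9), (11) and Lemma 3, we have $1/N_t=1+O(\alpha)$ and $e_t=\alpha\zeta_t+O(\alpha^2)$. Hence, by (13), the error $\varepsilon_t=a_t-\theta_\lambda$ satisfies
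$$\varepsilon_t=\varepsilon_{t-1}+\alpha(\xi_t-A_t\varepsilon_{t-1})+O(\alpha^2)(1+\|\varepsilon_{t-1}\|),$$
where
$$A_t=\phi_t\phi_t^\top-\gamma(1-\lambda)\zeta_{t-1}\phi_t^\top,\qquad\xi_t=\zeta_{t-1}R_t-A_t\theta_\lambda .$$

The stationary mean of $A_t$ is the usual TD(λ) matrix $A=\mathbb E[\zeta_t(\phi_t-\gamma\phi_{t+1})^\top]$. By Cauchy–Schwarz, $x^\top Ax\ge(1-\kappa)\mathbb E(x^\top\phi_t)^2\ge c\|x\|^2$. The fixed point is defined by $A\theta_\lambda=\mathbb E[\zeta_{t-1}R_t]$, so $\xi_t$ has stationary mean zero.

The quantities $\mathbb E[A_{t+k}\mid\mathcal F_t]-A$ and $\mathbb E[\xi_{t+k}\mid\mathcal F_t]$ decay geometrically in $k$, uniformly in $t$. To see this, split the trace at lag $k/2$. The older part is geometrically small, and geometric mixing applies to the newer part. Their sums over $k\ge1$, denoted $\hat A_t$ and $\hat\xi_t$, are therefore bounded. They satisfy
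$$\mathbb E[A_t-A+\hat A_t\mid\mathcal F_{t-1}]=\hat A_{t-1},\qquad\mathbb E[\xi_t+\hat\xi_t\mid\mathcal F_{t-1}]=\hat\xi_{t-1}.$$

Let $W_t=\|\varepsilon_t\|^2+2\alpha\varepsilon_t^\top(\hat\xi_t-\hat A_t\varepsilon_t)$. Expanding and using these two identities gives
$$\mathbb E[W_t\mid\mathcal F_{t-1}]=W_{t-1}-2\alpha\varepsilon_{t-1}^\top A\varepsilon_{t-1}+O(\alpha^2)(1+\|\varepsilon_{t-1}\|^2).$$
For small $\alpha_0$, we have $\big|W_t-\|\varepsilon_t\|^2\big|\le\frac12\|\varepsilon_t\|^2+C\alpha^2$, and so $\mathbb EW_t\le(1-c\alpha)\mathbb EW_{t-1}+C\alpha^2$. Iterating proves the bound of (b) for $a_t$. After decreasing $c$ if necessary, (20) transfers it to $\theta_t$. ∎

## Appendix E. Proof of Theorem 5

All three methods reset between episodes. Each episode multiplies its own weight by a fixed factor and leaves the other weights unchanged.

**Part (a).** If $\alpha\ge2$, the flat episode $(1,1)$ has factor $1-\alpha$, so the error is always at least 1. Assume $\alpha<2$. Let $H_\lambda=1/(1-\gamma\lambda)\le H$ and $C_0=2\cdot10^5$.

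*Case 1: $\alpha H_\lambda<C_0$.* Consider the flat episode with $M=H$ and $\sigma^2=1/H$, started from weight 1. Let $\nu=C_0/H$. For either trace, $\sigma e_t$ and $\sigma(e_t-\alpha\sigma)$ lie in $[0,\nu]$. The TD error is $-\sigma\theta_t/H$ before the last step and $-\sigma\theta_t$ at the last step.

Let $S=\sum_t|\theta_{t+1}-\theta_t|$, so that $|\theta_t|\le1+S$. For both methods, the update equations give $S\le2\nu(1+S)+\nu S$. For large $H$, this implies $S\le4\nu$. After $k$ sweeps, the weight is at least $1-4\nu k$. This is at least $\frac12$ for $k\le H/(8C_0)$.

*Case 2: $\alpha H_\lambda\ge C_0$.* Now $H_\lambda>10^5$. Let $M$ be the largest power of two with $2050M\le H_\lambda$. Then $\alpha M>48$.

For accumulate TD(λ), choose the flat episode $(M,\sigma)$ with $\alpha\sigma^2M\in[3,6]$. It belongs to the sweep, and its factor is
$$(1-\sigma e^{acc}_{M-1})\prod_{t<M-1}(1-\sigma e^{acc}_t/H).$$
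Here $\sigma e_t^{acc}\le6$, so the product is at least $1-6/2050$. Also, $\sigma e^{acc}_{M-1}\ge3(1-1/2050)$. The factor therefore exceeds 1 in absolute value.

For true online TD(λ), choose the step episode $(M,\sigma)$ with $\alpha\sigma^2M\in[\frac14,\frac12]$. It belongs to the sweep because $\alpha<2$. If $\lambda\le\gamma$, its factor is at least 2 by Appendix A. If $\lambda>\gamma$, then $H_\lambda\ge H/2$ and $M>H/8200$. By Lemma 2, the weight reaches at least $4^{-k}2^{M-2}$ in sweep $k$. This is at least $\frac12$ for $k\le(M-1)/2$.

**Part (b).** Here $\kappa\le\frac12$ and $s=\lambda\ge\frac12$. Consider the self-consistent sequence of one completed episode of length $T$. By (2) and (15),
$$w_T^2-w_0^2\le\|g\|^2-\|v\|^2\le-\tfrac34\|v\|^2,\qquad\|d\|\le\tfrac32\|v\| .$$

Every episode has a final segment with $\frac18\le\sum\phi_k^2\le\frac98$. Since $v_k=w_k\phi_k$, some index $k$ in this segment has $w_k^2\le8\|v\|^2$. By Cauchy–Schwarz, $|w_T-w_k|\le\sqrt{9/8}\,\|d\|$. Hence $w_T^2\le20\|v\|^2$. It follows that $(1+\frac3{80})w_T^2\le w_0^2$, so $|w_T|\le0.99|w_0|$.

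Finally, apply Theorem 3(c) to the active coordinate, from the start of the episode and with $\theta_*=0$. During the episode, the absolute value of the weight is at most $(1+8\sqrt2H^{3/2})|w_0|\le13H^{3/2}|w_0|$. ∎
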